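\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gl}{\Gamma_{\mathrm{ls}}}
\newcommand{\Gs}{\Gamma_{\mathrm{s}}}
\newcommand{\Ga}{\Gamma_{\mathrm{a}}}
\newcommand{\ga}{\gamma_{\mathrm{a}}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[4]

\begin{document}
\title{Sample Identifying Complexity and Security Parameter for Encrypted Control Systems Under Selective Deciphering}
\author{Claude}
\date{Autonomous unpublished manuscript}
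\maketitle

\begin{abstract}
When an encrypted control system updates its keys at every step, an eavesdropper pays separately for each sample that it deciphers.
Existing security parameters assume that this effort is spent on consecutive samples.
This study asks how much the eavesdropper gains by choosing which ciphertexts to break.
For every stable closed-loop matrix $A$ driven by isotropic Gaussian noise, we determine the large-sample local minimax error of estimating $A$ from $N$ samples of an arbitrarily long record, up to factors polynomial in the state dimension.
Let $\alpha$ be the distance from the fastest pole to the unit circle, and let $\delta=\min\{1,\|A-I\|,\|A+I\|\}$.
Least squares on consecutive samples has an error of order $\alpha/N$.
The optimal error is of order $\alpha\delta/N$ for fixed schedules and $\alpha\delta/[N\ln(e\delta/\alpha)]$ for adaptive choices.
Both gains are unbounded.
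We also derive a finite-sample $H_\infty$ bound that holds against all adaptive choices.
It shows that the $H_2$ optimal controller remains optimal among static gains up to an explicit factor depending only on the dimensions.
\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{omomorphic} encryption allows a controller to run on a server that sees only ciphertexts~\cite{kogiso2015}.
The secret that matters in such a system is often the model, and an eavesdropper who breaks enough ciphertexts can identify it.
The study~\cite{teranishi2023a} measured this threat by the number of samples needed for identification and the time needed to decipher them.
For least squares identification, Teranishi and Kogiso~\cite{source} derived an $H_2$ optimal controller and a security parameter from these two quantities.
The approach has been extended to malicious servers~\cite{teranishi2023b} and to post-quantum encryption~\cite{park2026}.

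These designs update the keys at every step, so that $N$ samples cost $N$ times as much as one.
They also assume that the $N$ samples are consecutive.
However, recording a ciphertext is almost free, and the cost of breaking it does not depend on its position in the record.
An attacker can therefore skip samples, move back and forth, and use each plaintext to decide which key to attack next.
Here we ask for which systems this freedom helps, and by how many bits.

Several studies address parts of this question.
For a fully observed stable trajectory, least squares is optimal up to constants at small error levels~\cite{jedra2019,jedra2020}.
Active identification chooses inputs rather than observation times~\cite{wagenmaker2020}, and the missing-data analysis in~\cite{missing2026} assumes randomly observed entries.
For a scalar process, {\AA}str\"om~\cite{astrom1969} showed that the best sampling interval is comparable to the time constant.
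Javeed and Hooker~\cite{javeed2017} computed adaptive observation times for one-parameter diffusions numerically and found little benefit for a scalar linear process near stationarity.
Hadar and Shayevitz~\cite{hadar2019} estimated a correlation from the largest of many samples, and limits of adaptive sensing for sparse means and correlations were studied in~\cite{arias2013,castro2014}.
To our knowledge, matching bounds for a system matrix observed at chosen times have not been obtained.

This study gives such bounds for every stable $A\in\R^{n\times n}$ under the Gaussian model of~\cite{source}.
Let $\alpha=1-\min_i|\mu_i|$, where $\mu_i$ are the eigenvalues of $A$, and let $\delta=\min\{1,\|A-I\|,\|A+I\|\}$.
Up to factors polynomial in $n$, the large-sample errors are as follows, where the last two are local minimax errors (Theorem~\ref{thm:main}).
\begin{center}
\begin{tabular}{ll}
\hline
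Deciphered samples & $N\times{}$error\\
\hline
Consecutive, with least squares & $\alpha$\\
Best fixed schedule & $\alpha\delta$\\
Best adaptive choice & $\alpha\delta/\ln(e\delta/\alpha)$\\
\hline
\end{tabular}
\end{center}
No normality, diagonalizability, or bound on $\|A\|$ is assumed.
Thus, for fixed $n$, scheduling gives a large gain exactly when $A$ is close to $\pm I$, as in a rapidly sampled loop.
Adaptation gives a further large gain exactly when $\delta/\alpha$ is large, as in a lightly damped oscillator.
The latter effect cannot occur for $n=1$.

The attacks that achieve these errors combine the ideas of~\cite{astrom1969} and~\cite{hadar2019} and need only two rounds.
The main contribution is the converse, which covers any number of rounds, any order of access, and any estimator.
It rests on a change of state coordinates that is hard to detect from sparse samples, and on two bounds for adaptively revealed Gaussian vectors.
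One of the bounds also gives an $H_\infty$ counterpart of the $H_2$ formula in~\cite{source} (Theorem~\ref{thm:hinf}).
From it, we show that the controller of~\cite{source} remains optimal among static gains within a factor $n(n+m+2)/m^2$ for $m$ independent inputs (Theorem~\ref{thm:ctrl}).

Section~\ref{sec:pre} introduces the system, and Section~\ref{sec:attack} the attack and the security definition.
Section~\ref{sec:analysis} proves the bounds, and Section~\ref{sec:design} applies them to design.
Sections~\ref{sec:example} and~\ref{sec:conclusions} give examples and conclusions.

\section{Preliminaries}
\label{sec:pre}

\subsection{Notation}

The Euclidean, spectral, and Frobenius norms are $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$, and $v^H$ is the conjugate transpose of $v$.
The closed Frobenius ball of radius $r$ around $A$ is $\Ball_r(A)$.
The radius is always small enough that all matrices in the ball are stable.
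The letters $c$ and $C$ denote positive universal constants that may change between lines.

\subsection{Encrypted control system}

As in~\cite{source}, a controllable plant $(A_p,B_p)$ is operated by an encrypted feedback $u_t=Fx_t$, and quantization is neglected.
We assume $\operatorname{rank}B_p=m$.
The closed loop is
\begin{equation}
 x_{t+1}=Ax_t+w_t,\qquad A=A_p+B_pF,
 \label{eq:system}
\end{equation}
where $A$ is stable, and $x_0,w_0,w_1,\dots$ are independent with law $\mathcal N(0,\sigma^2I)$.
We let the attacker know $\sigma$ and normalize it to one.

Define $G(z)=(zI-A)^{-1}$, $\Psi_k=\sum_{i<k}A^i(A^i)^\top$, and the controllability Gramian $\Psi=\Psi_\infty$.
For a real or complex vector $y$, let $|y|_k=|\Psi_k^{-1/2}y|$.
Since $\Psi_k^{-1/2}[I\ A\ \cdots\ A^{k-1}]$ has orthonormal rows,
\begin{equation}
 \Bigl|\sum_{i<k}A^ia_i\Bigr|_k^2\le\sum_{i<k}|a_i|^2
 \label{eq:energy}
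\end{equation}
for all vectors $a_i$.
With $\alpha$ and $\delta$ as in the introduction, put
\[
 \kappa=1+n^{-1}\ln(\delta/\alpha).
\]
These three quantities are continuous in $A$.

\begin{lemma}\label{lem:basic}
We have $\alpha\le\delta$, with equality if $n=1$, and $\alpha\le\tr(\Psi^{-1})\le\min\{n,2n\alpha\}$.
\end{lemma}

\begin{proof}
Let $v^HA=\mu v^H$, where $|v|=1$ and $|\mu|=1-\alpha$.
Then $\alpha\le|\mu\mp1|\le\|A\mp I\|$ and $\alpha\le1$, and the scalar case is immediate.
Also, $v^H\Psi v=(1-|\mu|^2)^{-1}\le1/\alpha$ gives $\tr(\Psi^{-1})\ge\alpha$, and $\Psi\succeq I$ gives $\tr(\Psi^{-1})\le n$.
The matrix $\tilde A=\Psi^{-1/2}A\Psi^{1/2}$ satisfies $\tilde A\tilde A^\top=I-\Psi^{-1}$.
By Schur's inequality, $\tr(\Psi^{-1})=n-\|\tilde A\|_F^2\le\sum_i(1-|\mu_i|^2)\le2n\alpha$.
\end{proof}

\section{Attack Scenario and Security Definition}
\label{sec:attack}

\subsection{Attack scenario}

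We keep the cost model of~\cite{source}.
Breaking the key of time $t$ takes $2^\lambda$ operations, where $\lambda$ is the security parameter, and reveals $x_t$ and nothing else.

\begin{definition}\label{def:attack}
An \emph{adaptive attack} with sample size $N$ proceeds as follows.
\begin{enumerate}
\item The attacker fixes a finite $T$, which may depend on $N$, and records the ciphertexts of $x_0,\dots,x_T$.
\item For $i=1,\dots,N$, it selects a new time $t_i\in\{0,\dots,T\}$ as a measurable function of $x_{t_1},\dots,x_{t_{i-1}}$ and a private random seed, and deciphers $x_{t_i}$.
\item It outputs an estimate $\hat A$ from the deciphered samples.
\end{enumerate}
The attack is \emph{scheduled} if the times depend only on the seed.
\end{definition}

The attack in~\cite{source} is scheduled and uses consecutive times.
Its normalized estimation error $\sqrt N(\hat A-A)$ has asymptotic covariance $\Psi^{-1}\otimes I$~\cite[Ch.~3]{lutkepohl2005}.
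For the loss $n^{-2}\|\hat A-A\|_F^2$ of~\cite{source}, the corresponding coefficient of $1/N$ is
\begin{equation}
 \Gl(A)=n^{-1}\tr(\Psi^{-1})\in[\alpha/n,\,2\alpha].
 \label{eq:ls}
\end{equation}
The design in~\cite{source} uses the smaller coefficient $n/\tr(\Psi)$.

\subsection{Security of encrypted control system}

An unrestricted estimator could simply output the correct matrix, so we require accuracy on a neighborhood of $A$.

\begin{definition}\label{def:sic}
The \emph{sample identifying complexity} against adaptive attacks is
\[
 \ga(N,A,r)=\inf\sup_{A'\in\Ball_r(A)}n^{-2}\,\EV_{A'}\|\hat A-A'\|_F^2,
\]
where the infimum is over adaptive attacks with sample size $N$.
Its leading coefficient is
\[
 \Ga(A)=\lim_{r\downarrow0}\liminf_{N\to\infty}N\ga(N,A,r).
\]
The coefficient $\Gs(A)$ is defined in the same way with scheduled attacks.
\end{definition}

Clearly, $\Ga\le\Gs$.
All upper bounds below also hold with $\limsup$ in place of $\liminf$.
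The attack may be tuned to the center $A$ of the ball, which makes the lower bounds conservative for the defender.

\begin{definition}\label{def:security}
Fix $r$, an acceptable error $\gamma_c$, a defense period $\tau_c$, and the attacker's speed $\Upsilon$.
Following~\cite{teranishi2023a}, the system is \emph{secure} if $2^\lambda N/\Upsilon>\tau_c$ for every $N$ with $\ga(N,A,r)<\gamma_c$.
\end{definition}

\section{Analysis of Selective Deciphering}
\label{sec:analysis}

\subsection{Achievable error}

We first describe an attack that searches for large states and follows them.
Fix positive integers $k,R,L$, and put $J=\lfloor N/(R+L)\rfloor$ and $D=kL+\lceil\ln^2N\rceil$.
Divide the segments $\{jD,\dots,jD+kL\}$, $j=1,\dots,JR$, into $J$ groups of size $R$.
In each group, decipher the first state of every segment, and select the state $y_0$ with the largest $y_0^\top\Psi^{-1}y_0$.
Then decipher the $L$ states $y_1,\dots,y_L$ that follow it at spacing $k$.
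With sums over all groups and $0\le i<L$, compute
\[
 U=\sum y_iy_i^\top,\qquad\hat\Phi=\Bigl(\sum y_{i+1}y_i^\top\Bigr)U^{-1},
\]
and let $\hat A$ minimize $\|X^k-\hat\Phi\|_F$ over $X\in\Ball_r(A)$.
Any remaining budget is ignored.
The attack has two rounds, and it is scheduled if $R=1$.

\begin{lemma}\label{lem:attack}
Let $n\beta$ be the expected maximum of $R$ independent $\chi_n^2$ variables, and define
\[
 \bar U=L\Psi+(\beta-1)\sum_{i<L}A^{ik}\Psi(A^{ik})^\top .
\]
If $(k-1)\delta\le1/3$, then
\begin{equation}
 \Ga(A)\le c_k\,n^{-2}(R+L)\tr(\Psi_k)\tr(\bar U^{-1}),
 \label{eq:attack}
\end{equation}
where $c_1=1$ and $c_k=16/k^2$ for $k\ge2$.
If $R=1$, the same bound holds for $\Gs(A)$.
\end{lemma}

\begin{proof}
Let $A'\in\Ball_r(A)$ be the true matrix, and use primes for its associated quantities.
We first show that, for small $r$,
\begin{equation}
 \|\hat A-A'\|_F^2\le c_k\|\hat\Phi-A'^k\|_F^2.
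 \label{eq:root}
\end{equation}
For $k=1$, this holds because projection onto a ball is nonexpansive.
For $k\ge2$, the ball lies within spectral distance $\delta+r$ of $I$ or of $-I$, and we may assume $(k-1)(\delta+r)\le0.4$.
For $X,Y$ in the ball, the identity $X^k-Y^k=\sum_{i<k}X^i(X-Y)Y^{k-1-i}$ gives
\[
 \|X^k-Y^k\|_F\ge k(2-e^{0.4})\|X-Y\|_F\ge\tfrac k2\|X-Y\|_F .
\]
Since $\|\hat A^k-A'^k\|_F\le2\|\hat\Phi-A'^k\|_F$, \eqref{eq:root} follows.

Given the preceding segments, a segment starts with law $\mathcal N(A'^px,\Psi'_p)$, where $p\ge\ln^2N$ and $x$ is the last preceding state (zero for the first segment).
The expected Kullback--Leibler divergence of this law from $\mathcal N(0,\Psi')$ decays geometrically in $p$, uniformly on the ball.
By the chain rule and Pinsker's inequality, the segments are within total variation distance $o(1/N)$ of independent stationary segments.
The loss is bounded, so we may assume that they are independent and stationary.

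The groups are then independent and identically distributed.
Write $\EV U=J\bar U'$ and $\hat\Phi-A'^k=WU^{-1}$, where $W=\sum(y_{i+1}-A'^ky_i)y_i^\top$.
The selection uses only first states, so $W$ is a sum of martingale differences, and
\[
 \EV\|W(J\bar U')^{-1}\|_F^2=J^{-1}\tr(\Psi_k')\tr(\bar U'^{-1}).
\]
For each $\eta>0$, the fourth moment inequality for independent sums shows that $\|J\bar U'U^{-1}\|\le1+\eta$ except with probability $O(J^{-2})$, uniformly on the ball.
The exceptional event contributes $o(1/N)$ to the risk.
Hence, $N$ times the risk is asymptotically at most $(1+\eta)^2$ times the right side of \eqref{eq:attack} evaluated with $\Psi_k'$ and $\bar U'$.

The matrix $\bar U'$ is continuous in $A'$.
At $A'=A$, the vector $\Psi^{-1/2}y_0$ is rotationally invariant with second moment $\beta I$.
Thus $\EV y_iy_i^\top=\Psi+(\beta-1)A^{ik}\Psi(A^{ik})^\top$, and $\bar U'=\bar U$.
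Letting $\eta,r\downarrow0$ completes the proof.
\end{proof}

Three choices of $(k,R,L)$ give the bounds that we need.

\begin{lemma}\label{lem:upper}
Every stable $A$ satisfies $\Gs\le\Gl\le1$, $\Gs\le C\alpha\delta$, and $\Ga\le C\alpha\delta/\kappa$.
\end{lemma}

\begin{proof}
For the first bound, take $k=R=1$, let $L\to\infty$, and use Lemma~\ref{lem:basic}.
For the others, take $k=\lceil1/(3\delta)\rceil$.
Then $1/(3\delta)\le k\le1/\delta$ and $\tr(\Psi_k)\le e^{2/3}nk$.
Lemma~\ref{lem:basic} gives $A\Psi A^\top=\Psi-I\succeq(1-2n\alpha)\Psi$, and so $A^t\Psi(A^t)^\top\succeq\Psi/2$ for $0\le t\le1/(4n\alpha)$.
If $R=L$ and $(L-1)k\le1/(4n\alpha)$, it follows that $\bar U\succeq\beta L\Psi/2$.
The right side of \eqref{eq:attack} is then at most $C\alpha\delta/\beta$.

The choice $R=L=1$ proves the second bound, and also the third when $n=1$.
For $n\ge2$, choose $R=L=\lceil1/(4n\alpha k)\rceil\ge\delta/(4n\alpha)$.
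The expected maximum of $R$ independent $\chi_2^2$ variables is $2\sum_{j\le R}1/j\ge2+\ln R$.
Selecting by the first two coordinates therefore gives $n\beta\ge n+\ln R$.
Finally, $n\kappa\le n+\ln(4n)+\ln R\le3n\beta$.
\end{proof}

\subsection{Information in deciphered samples}

Our lower bounds are bounds on a Bayes risk, so we may condition on the seed and consider deterministic attacks.
The density of $(x_{t_1},\dots,x_{t_N})$ at a given point is the Gaussian density for the times that the attack selects at that point.
Only finitely many tuples of times are possible, and hence differentiation under the integral is valid.
Let $\Info_A(H)$ be the Fisher information of the samples about $\theta$ in $A+\theta H$ at $\theta=0$.
For each attack, it is a nonnegative quadratic form in $H$ and is continuous in $A$.

We use the multivariate van Trees inequality~\cite{gill1995} in the following form.
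If $H_1,\dots,H_p$ are orthonormal and $\sum_i\Info_{A'}(H_i)\le b$ on $\Ball_r(A)$, then
\begin{equation}
 \sup_{A'\in\Ball_r(A)}\EV_{A'}\|\hat A-A'\|_F^2\ge\bigl(b/p^2+\pi^2/r^2\bigr)^{-1}.
 \label{eq:vantrees}
\end{equation}
This corresponds to independent cosine-squared priors on $[-r/\sqrt p,r/\sqrt p]$, each of which has information $\pi^2p/r^2$.

Put $x_{-1}=0$, $\omega_0=x_0$, and $\omega_t=w_{t-1}$.
Stacking the times $0,\dots,T$ gives $x=\Gc\omega$, where $\Gc=(I-Z\otimes A)^{-1}$ and $Z$ is the lower shift matrix.
The attack reveals $nN$ linearly independent functionals of the standard Gaussian vector $\omega$.
Apply the Gram--Schmidt process to them in the order of their appearance.
This gives orthonormal vectors $e_i$ and observations $g_i=e_i^\top\omega$, where $e_i$ is determined by $g_1,\dots,g_{i-1}$.
By induction, the $g_i$ are independent standard Gaussian variables.
Define
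\[
 P_i=\sum_{j\le i}e_je_j^\top,\qquad P=P_{nN},\qquad\hat\omega=P\omega .
\]
Then $\EV|\hat\omega|^2=nN$, and $\Gc\hat\omega$ agrees with $x$ at every deciphered time.

\begin{lemma}\label{lem:fisher}
Let $x\sim\mathcal N(0,\Gc\Sigma_\theta\Gc^\top)$, where $\Sigma_\theta$ is smooth, $\Sigma_0=I$, and $\dot\Sigma_0=M$.
For any adaptive attack, the score at $\theta=0$ is linear in $M$, and its variance is at most $\EV\tr(PM^2)\le nN\|M\|^2$.
\end{lemma}

\begin{proof}
Let $E=[e_1\ \cdots\ e_{nN}]$.
Up to a factor independent of $\theta$, the likelihood is the density of $\mathcal N(0,E^\top\Sigma_\theta E)$ at $g$.
The score is therefore
\[
 \sum_i\Bigl[g_i\,e_i^\top MP_{i-1}\omega+\tfrac12(g_i^2-1)\,e_i^\top Me_i\Bigr].
\]
Its terms are martingale differences.
With $f_i=(I-P_i)MP_i\omega$, its variance equals $\sum_i\EV[(e_i^\top f_{i-1})^2+\frac12(e_i^\top Me_i)^2]$.
The recursion $f_i=(I-P_i)f_{i-1}+g_i(I-P_i)Me_i$ gives
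\[
 \EV|f_i|^2=\EV|f_{i-1}|^2-\EV(e_i^\top f_{i-1})^2+\EV|(I-P_i)Me_i|^2 .
\]
Summing and using $f_0=0$, we obtain $\sum_i\EV(e_i^\top f_{i-1})^2\le\sum_i\EV|(I-P_i)Me_i|^2$.
Hence, the variance is at most $\sum_i\EV|Me_i|^2=\EV\tr(PM^2)$.
\end{proof}

For the family $A+\theta H$, the matrix in Lemma~\ref{lem:fisher} is
\[
 M=\Tc_H+\Tc_H^\top,\qquad\Tc_H=(Z\otimes H)\Gc .
\]
Here $\Tc_H$ is a finite section of the causal Toeplitz operator with symbol $HG(z)$.
In particular,
\begin{equation}
 \Info_A(H)\le4nN\|\Tc_H\|^2\le4nN\|HG\|_{H_\infty}^2.
 \label{eq:crude}
\end{equation}

The next lemma limits the size of the states that an attacker can locate, regardless of the record length.
Its first step is the method of mixtures~\cite{delapena2004}.

\begin{lemma}\label{lem:excursion}
Let $a_0,\dots,a_T$ be fixed real vectors with $|a_t|\le1$ and $\sum_ta_ta_t^\top\preceq\Lambda I$.
For any adaptive attack and any random set $\mathcal U$ of at most $p$ indices,
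\[
 \EV\sum_{t\in\mathcal U}(a_t^\top\hat\omega)^2\le4p\ln(1+\Lambda nN/p).
\]
\end{lemma}

\begin{proof}
Let $X_t=a_t^\top\hat\omega=\sum_ig_i\,a_t^\top e_i$ and $Q_t=|Pa_t|^2\le1$.
Then $\EV\exp(\theta X_t-\theta^2Q_t/2)=1$ for every real $\theta$.
Integrating over $\theta\sim\mathcal N(0,1)$ and rearranging, we obtain
\[
 \EV\,\frac{e^{X_t^2/(2+2Q_t)}-1}{\sqrt{1+Q_t}}=\EV\Bigl[1-\frac1{\sqrt{1+Q_t}}\Bigr]\le\frac{\EV Q_t}2 .
\]
Thus $\EV[e^{X_t^2/4}-1]\le\EV Q_t$.
Moreover, $\sum_tQ_t\le\Lambda\tr P=\Lambda nN$.
Pad $(X_t)_{t\in\mathcal U}$ with zeros to length $p$.
Jensen's inequality gives
\[
 \exp\Bigl(\frac1{4p}\EV\sum_{t\in\mathcal U}X_t^2\Bigr)\le1+\frac1p\sum_{t=0}^T\EV\bigl[e^{X_t^2/4}-1\bigr],
\]
and the right side is at most $1+\Lambda nN/p$.
\end{proof}

\subsection{Sample identifying complexity}

Lemma~\ref{lem:fisher} already yields an explicit bound for every sample size.

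\begin{theorem}\label{thm:hinf}
Let $V\in\R^{n\times q}$ have orthonormal columns, and let $h_r$ be the supremum of $\|V^\top(zI-A')^{-1}\|_{H_\infty}$ over $A'\in\Ball_r(A)$.
For every $N$,
\begin{equation}
 \ga(N,A,r)\ge\Bigl[\frac{n(n+q+2)}{q^2}h_r^2N+\frac{\pi^2n^2}{r^2}\Bigr]^{-1}.
 \label{eq:hinf}
\end{equation}
In particular, $\Ga(A)\ge q^2/[n(n+q+2)\|V^\top G\|_{H_\infty}^2]$.
\end{theorem}

\begin{proof}
Fix a matrix in the ball, and let $G$ and $\Gc$ refer to it.
Let $\mathbf e_i$ be the standard basis of $\R^n$, and let $v_j$ be the columns of $V$.
The $nq$ directions $\mathbf e_iv_j^\top$ are orthonormal.
Their operators are $\Tc_{ij}=(I\otimes\mathbf e_i)Y_j$, where $Y_j=(Z\otimes v_j^\top)\Gc$ and $\sum_jY_j^\top Y_j\preceq h_r^2I$.
Hence,
\begin{align*}
 \sum_{i,j}\Tc_{ij}^\top\Tc_{ij}&=n\sum_jY_j^\top Y_j\preceq nh_r^2I,\\
 \sum_{i,j}\Tc_{ij}\Tc_{ij}^\top&=\sum_jY_jY_j^\top\otimes I\preceq qh_r^2I .
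\end{align*}
The matrix $\sum_{i,j}\Tc_{ij}^2$ is causal Toeplitz with symbol $G(z)^\top VV^\top G(z)$, so its norm is at most $h_r^2$.
Therefore, $\sum_{i,j}(\Tc_{ij}+\Tc_{ij}^\top)^2\preceq(n+q+2)h_r^2I$.
By Lemma~\ref{lem:fisher}, the informations sum to at most $nN(n+q+2)h_r^2$.
Apply \eqref{eq:vantrees} with $p=nq$.
\end{proof}

With $V=I$, the theorem gives $\Ga\ge n/[(n+2)\|G\|_{H_\infty}^2]$, whereas the coefficient in~\cite{source} is $n/\|G\|_{H_2}^2$.
At $A=0$, it gives $n/(n+2)\le\Ga\le1$, so its constant is sharp as $n\to\infty$.

The $H_\infty$ bound cannot match Lemma~\ref{lem:upper} when $\delta\gg\alpha$.
In that case, we perturb $A$ by a change of coordinates acting on its fastest mode.

\begin{lemma}\label{lem:direction}
For every stable $A$, there is a real matrix $H_0$ with $\|H_0\|_F=1$ such that, for all $N$,
\[
 \Info_A(H_0)\le\frac{CnN}{\alpha\delta}\times
 \begin{cases}
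 1&\text{for all scheduled attacks,}\\
 \kappa&\text{for all adaptive attacks.}
 \end{cases}
\]
\end{lemma}

\begin{proof}
We construct a complex $H\ne0$ for which $[\Info_A(\re H)+\Info_A(\im H)]/\|H\|_F^2$ satisfies the bounds.
It then suffices to normalize the larger of $\re H$ and $\im H$.

Let $v^HA=\mu v^H$ with $|v|=1$ and $\mu=(1-\alpha)\nu$, where $|\nu|=1$.
Put $d=\|A-\mu I\|$.
Both $\|A-(\re\nu)I\|$ and $|\im\nu|$ are at most $\|A-\nu I\|\le d+\alpha$.
Since $1-|\re\nu|\le|\im\nu|$, we obtain $\delta\le2(d+\alpha)$.

If $d<2\alpha$, take $H=\mathbf e_1v^H$.
Then $\|\Tc_H\|\le\|v^HG\|_{H_\infty}=1/\alpha$, and taking real or imaginary parts does not increase this norm.
The claim follows from \eqref{eq:crude} and $\delta<6\alpha$.

Now suppose $d\ge2\alpha$.
Choose a unit vector $s$ with $|(A-\mu I)s|=d$, and set
\[
 S=sv^H,\qquad H=AS-SA=(A-\mu I)sv^H .
\]
Then $\|H\|_F=d$.
The integer $K=\lceil1/d\rceil$ satisfies
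\begin{equation}
 Kd\ge1,\quad(K-1)\alpha<1/2,\quad K\le4/\delta,
 \label{eq:K}
\end{equation}
where the last inequality uses $\delta\le\min\{1,3d\}$.

\emph{Step 1 (control energy).}
For $k\ge1$ and $\ell=\min\{k,K\}$, we claim that
\begin{equation}
 |s|_k^2\le16/\ell,\qquad|(A^k-\mu^kI)s|_k^2\le36d^2\ell .
 \label{eq:reach}
\end{equation}
Let $s_i=\nu^{-i}A^is$.
Since $|(A-\nu I)s|\le2d$, telescoping and \eqref{eq:energy} give $|s_j-s_i|_k\le2d\sqrt{j-i}$ for $0\le i\le j\le k$.
Also by \eqref{eq:energy}, the average of any $\ell$ of $s_0,\dots,s_{k-1}$ has $|\cdot|_k$-norm at most $\ell^{-1/2}$.
Comparing $s_0$ with the average of the first $\ell$, and using $d(\ell-1)<1$, we obtain
\[
 |s|_k\le\ell^{-1/2}+2d\sqrt{\ell-1}\le4\ell^{-1/2}.
\]
If $k\le K$, the second claim follows from \eqref{eq:energy} and $(A^k-\mu^kI)s=\sum_{i<k}\mu^{k-1-i}A^i(A-\mu I)s$.
If $k>K$, compare $s_0$ and $s_k$ with the averages of the first and last $K$ vectors, respectively.
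Each has norm at most $K^{-1/2}+2d\sqrt K\le3d\sqrt K$, which proves \eqref{eq:reach}.

\emph{Step 2 (decomposition of the score).}
Let $\bar t_1<\dots<\bar t_N$ be the deciphered times in increasing order, and let $\bar t_0=-1$.
Write $y_j=x_{\bar t_j}$, $k_j=\bar t_j-\bar t_{j-1}$, $\ell_j=\min\{k_j,K\}$, and $\xi_j=y_j-A^{k_j}y_{j-1}$.

For a real matrix $S_0$ and $\Sc=I\otimes S_0$, we have $\Tc_{AS_0-S_0A}=\Sc-\Gc^{-1}\Sc\Gc$.
The score in the direction $AS_0-S_0A$ is therefore the sum of the scores of the two models
\[
 x=\Gc(I+\theta\Sc)\omega,\qquad x=(I+\theta\Sc)^{-1}\Gc\omega .
\]
By Lemma~\ref{lem:fisher}, the first has information at most $4nN\|S_0\|_F^2$.
Up to a term independent of $\theta$, the log-likelihood of the second is
\[
 N\ln\det(I+\theta S_0)-\frac12\sum_j|\xi_j+\theta\Delta_j(S_0)|_{k_j}^2,
\]
where $\Delta_j(S_0)=S_0y_j-A^{k_j}S_0y_{j-1}$.
Its information is the expected negative second derivative, namely $N\tr(S_0^2)+\EV\sum_j|\Delta_j(S_0)|_{k_j}^2$.
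Applying this to $\re S$ and $\im S$ gives
\[
 \Info_A(\re H)+\Info_A(\im H)\le10nN+2\,\EV\sum_j|\Delta_j(S)|_{k_j}^2 .
\]
With $\zeta_t=v^Hx_t$, we have
\[
 \Delta_j(S)=s\,v^H\xi_j-(A^{k_j}-\mu^{k_j}I)s\,\zeta_{\bar t_{j-1}} .
\]
Since $v^H\Psi_kv\le\min\{k,1/\alpha\}$, the Cauchy--Schwarz inequality, \eqref{eq:K}, and \eqref{eq:reach} yield
\[
 |s\,v^H\xi_j|_{k_j}^2\le16\max\Bigl\{1,\frac1{\alpha K}\Bigr\}|\xi_j|_{k_j}^2\le\frac{16d^2K}\alpha|\xi_j|_{k_j}^2 .
\]
Because $\Gc\hat\omega$ agrees with $x$ at the deciphered times, $\xi_j=\sum_{i<k_j}A^i\hat\omega_{\bar t_j-i}$.
Thus \eqref{eq:energy} gives $\EV\sum_j|\xi_j|_{k_j}^2\le\EV|\hat\omega|^2=nN$.
Using \eqref{eq:reach} for the other term of $\Delta_j(S)$, and $d^2K/\alpha\ge1$, we conclude that
\begin{equation}
 \frac{\Info_A(\re H)+\Info_A(\im H)}{d^2}\le\frac{74nNK}\alpha+144\,\EV\Xi,
 \label{eq:split}
\end{equation}
where $\Xi=\sum_j\ell_j|\zeta_{\bar t_{j-1}}|^2$.
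For a scheduled attack, $\EV|\zeta_t|^2\le1/\alpha$ gives $\EV\Xi\le NK/\alpha$.
The claim for such attacks now follows from $K\le4/\delta$.

\emph{Step 3 (adaptive attacks).}
Let $\hat\zeta_t=v^H(\Gc\hat\omega)_t$.
The term $j=1$ of $\Xi$ is zero.
For $j\ge2$, $t=\bar t_{j-1}$, and $0\le i<\ell_j$,
\[
 \hat\zeta_{t+i}=\mu^i\zeta_t+\sum_{l=1}^i\mu^{i-l}v^H\hat\omega_{t+l}.
\]
By \eqref{eq:K}, $|\mu|^i\ge1/2$, and hence
\[
 |\zeta_t|^2\le8|\hat\zeta_{t+i}|^2+8(K-1)\sum_{l=1}^{\ell_j-1}|\hat\omega_{t+l}|^2 .
\]
The times $t+i$ are distinct and form a set $\mathcal U$ of size at most $NK$.
Summing over $i$ and $j$ gives
\[
 \Xi\le8\sum_{t\in\mathcal U}|\hat\zeta_t|^2+\frac{4K}\alpha|\hat\omega|^2 .
\]
Write $\sqrt\alpha\re\zeta_t=a_t^\top\omega$.
Then $|a_t|^2\le\alpha\EV|\zeta_t|^2\le1$, and $\|v^HG\|_{H_\infty}=1/\alpha$ gives $\sum_ta_ta_t^\top\preceq I/\alpha$.
The same holds for the imaginary part.
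Lemma~\ref{lem:excursion} with $p=NK$ and $\Lambda=1/\alpha$ therefore gives
\[
 \EV\Xi\le\frac{NK}\alpha\Bigl[64\ln\Bigl(1+\frac n{\alpha K}\Bigr)+4n\Bigr].
\]
The right side increases with $K$, and $K\le4/\delta$.
Since $\ln(1+n\delta/\alpha)\le n\kappa$, we obtain $\EV\Xi\le CnN\kappa/(\alpha\delta)$.
Substitution into \eqref{eq:split} completes the proof.
\end{proof}

We can now match Lemma~\ref{lem:upper}.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ such that, for every $n$ and every stable $A\in\R^{n\times n}$,
\begin{align*}
 cn^{-3}\,\alpha\delta&\le\Gs(A)\le C\,\alpha\delta,\\
 cn^{-3}\,\alpha\delta/\kappa&\le\Ga(A)\le C\,\alpha\delta/\kappa .
\end{align*}
\end{theorem}

\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}.
Fix one of the two classes of attacks, and write the bound of Lemma~\ref{lem:direction} at $A$ as $bN$.
For small $r$, continuity of $\alpha,\delta,\kappa$ shows that each $A'\in\Ball_r(A)$ has a unit direction with information at most $2bN$.
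This direction need not be continuous in $A'$, so we discretize it.

By \eqref{eq:crude}, the seminorms $H\mapsto(\Info_{A'}(H)/N)^{1/2}$ are bounded uniformly over the ball, $N$, and the attacks.
Hence, for a sufficiently fine finite net $\{H_i\}$ of the unit sphere, the sets
\[
 \{A'\in\Ball_r(A):\Info_{A'}(H_i)\le3bN\text{ for all $N$ and attacks}\}
\]
cover the ball.
They are closed and finite in number, so one of them contains a ball.
Applying \eqref{eq:vantrees} on that ball with $p=1$ shows that the leading coefficient is at least $1/(3bn^2)$.
\end{proof}

By \eqref{eq:ls} and Theorem~\ref{thm:main}, $\Gl/\Gs$ is of order $1/\delta$, and $\Gs/\Ga$ is of order $\ln(e\delta/\alpha)$, up to factors polynomial in $n$.
Within such factors, further rounds and longer records do not improve on the attack of Lemma~\ref{lem:attack}, whose record length is $O(N\ln^2N)$ for fixed $A$.

\section{Encrypted Control System Design}
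\label{sec:design}

\subsection{Optimal controller}

A single pole at the origin makes $\alpha=\delta=\kappa=1$ and thus removes both gains, up to factors depending on $n$.
The controller of~\cite{source} has at least $m$ such poles, which gives the following explicit guarantee.

\begin{theorem}\label{thm:ctrl}
Let $F^\ast$ minimize $\tr(\Psi)$ over the stabilizing static gains, and let $A^\ast=A_p+B_pF^\ast$.
Then
\[
 \frac{m^2}{n(n+m+2)}\le\Ga(A^\ast)\le\sup_F\Ga(A_p+B_pF)\le1,
\]
where the supremum is over the stabilizing static gains.
\end{theorem}

\begin{proof}
The last inequality is in Lemma~\ref{lem:upper}.
Let $X\succ0$ solve $X=I+A^{\ast\top}XA^\ast$.
The gradient of $\tr(\Psi)$ at $F^\ast$ is $2B_p^\top XA^\ast\Psi=0$, and so $B_p^\top XA^\ast=0$.
Let the columns of $V$ be an orthonormal basis of the $m$-dimensional range of $XB_p$.
Then $V^\top G(z)=z^{-1}V^\top$ has $H_\infty$ norm one, and Theorem~\ref{thm:hinf} applies with $q=m$.
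\end{proof}

In particular, the loss is bounded by a constant whenever $m/n$ is bounded away from zero.

\subsection{Optimal security parameter}

Let $N^\ast$ be the least $N$ with $\ga(N,A,r)<\gamma_c$, and assume $\Upsilon\tau_c\ge N^\ast$.
As in~\cite{source}, the least secure parameter is
\begin{equation}
 \lambda^\ast=\lfloor\log_2(\Upsilon\tau_c/N^\ast)\rfloor+1 .
 \label{eq:lambda}
\end{equation}
The preceding results locate it within $O(1+\log n)$ bits.

\begin{theorem}\label{thm:param}
Let $A$ be stable.
For all sufficiently small $r$, and then all sufficiently small $\gamma_c$,
\[
 -C\le\lambda^\ast-\log_2\frac{\Upsilon\tau_c\gamma_c\kappa}{\alpha\delta}\le3\log_2n+C .
\]
Moreover, for any $V$ and $r$ as in Theorem~\ref{thm:hinf} and any $\gamma_c<r^2/(\pi n)^2$, the system is secure if
\begin{equation}
 \lambda\ge\log_2\frac{\Upsilon\tau_c\,n(n+q+2)h_r^2}{q^2(\gamma_c^{-1}-\pi^2n^2r^{-2})}.
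 \label{eq:certificate}
\end{equation}
\end{theorem}

\begin{proof}
For small $r$ and all large $N$, the quantity $N\ga(N,A,r)$ lies between the bounds of Theorem~\ref{thm:main}, after adjusting the constants.
By \eqref{eq:hinf}, $N^\ast\to\infty$ as $\gamma_c\to0$.
Thus $\gamma_cN^\ast$ lies between bounds of the same form, and \eqref{eq:lambda} gives the first claim.
For the second, \eqref{eq:hinf} and $\ga(N,A,r)<\gamma_c$ imply $N>q^2(\gamma_c^{-1}-\pi^2n^2r^{-2})/[n(n+q+2)h_r^2]$.
Then \eqref{eq:certificate} gives $2^\lambda N/\Upsilon>\tau_c$.
\end{proof}

\begin{remark}
Suppose $A=e^{T_sA_c}$ for a fixed Hurwitz matrix $A_c$.
As the sampling period $T_s$ tends to zero, both $\alpha$ and $\delta$ are of order $T_s$.
In the small-error regime of Theorem~\ref{thm:param}, a parameter computed for consecutive samples is then too small by $\log_2(1/T_s)+O(1)$ bits.
\end{remark}

\section{Numerical Example}
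\label{sec:example}

All values in this section are evaluated from formulas, to leading order in $N$.

First, consider the example in~\cite{source}, where $n=4$, $m=2$, $\gamma_c=10^{-6}$, and $\Upsilon\tau_c\approx1.39\times10^{26}$.
That study obtained $N^\ast=785569$ and $68$~bits.
Theorem~\ref{thm:ctrl} gives $\Ga\ge1/8$, which corresponds to at least $125000$ samples.
By \eqref{eq:lambda}, $70$~bits suffice against all adaptive attacks.

Second, let $n=1$ and $A=0.999$, so that $\Gl\approx2.0\times10^{-3}$.
Apply least squares to every $k$th sample and take the $k$th root.
The asymptotic variance is $(1-A^{2k})/(k^2A^{2k-2}N)$, or about $6.2\times10^{-6}/N$ for $k=800$.
Skipping samples thus saves the attacker more than $8$~bits.

Third, let
\[
 A=\rho\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad\rho=0.9999 .
\]
Then $\Psi=\psi I$ with $\psi=(1-\rho^2)^{-1}$, and $\Gl=1/\psi$.
A symmetric traceless matrix $H$ with $\|H\|_F=1$ anticommutes with $A$, so the derivative of $A^k$ along $H$ has Frobenius norm at most $\rho^{k-1}$.
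For a scheduled gap of any length $k$, the conditional mean therefore contributes at most $\psi$ to the Fisher information, and the conditional covariance at most $2/\rho^2<3$.
The underlying expressions are continuous in $A$ uniformly in $k$.
Hence, \eqref{eq:vantrees} with the two such directions gives $\Gs\ge1/[2(\psi+3)]>0.49\,\Gl$.
In contrast, Lemma~\ref{lem:attack} with $(k,R,L)=(1,100,1000)$ has $\beta\approx5.187$ and $\bar U\approx4795\,\psi I$, and it gives $\Ga<0.23\,\Gl$.
Two rounds of deciphering therefore more than halve the error of the best schedule.

\section{Conclusions}
\label{sec:conclusions}

This study considered an eavesdropper who chooses which ciphertexts of an encrypted control system to break.
For stable loops with isotropic Gaussian noise, we determined its large-sample local minimax error up to a factor $O(n^3)$.
Up to factors depending on $n$, scheduling improves on consecutive samples by $1/\delta$, and adaptation improves on scheduling by $\ln(e\delta/\alpha)$.
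The $H_2$ optimal controller removes both gains up to such factors, and an $H_\infty$ norm certifies a security parameter for any stabilizing gain.

We have not determined the sharp dependence on $n$.
The effect of a record length limited by the lifetime of the plant also remains open, although the lower bounds apply to that case unchanged.

\end{document}
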